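\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{times,amsmath,amssymb,algorithm,algpseudocode}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\QEDB}{\hfill\ensuremath{\blacksquare}}

\title{\LARGE \bf Shared-Secant ADMM: Exact-ADMM Rates\\ with One Gradient per Round}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of an average of convex functions on $\R^d$ over a network of diameter $D$. In each round, an agent may evaluate one subgradient and send one message of $O(d)$ numbers to each neighbor. Quasi-Newton variants of the Alternating Direction Method of Multipliers (ADMM) aim to reach the speed of exact ADMM on this budget. We prove that the ergodic guarantee of $T$ iterations of exact consensus ADMM can be attained, in expectation, in $O(DT)+\tilde O(d)$ rounds. The overhead is additive, independent of the number of agents, and logarithmic in the smoothness constants. In the proposed method, all agents take secant steps from a common curvature model, and the network then adopts the model of one randomly drawn agent. For Lipschitz costs, the result determines the round complexity of span methods in every dimension, up to logarithmic factors. For a $\mu$-strongly convex objective with mean-square Hessian dissimilarity $\delta$, an accelerated variant converges globally in $\tilde O(D\sqrt{\delta/\mu}+d)$ rounds. No line search, function value, or continuity of the Hessian is needed.
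\end{abstract}

\section{INTRODUCTION}
Many learning and control tasks over networks reduce to
\begin{gather}
\underset{x\in\R^d}{\mathrm{minimize}}\ \Big\{F(x)=\frac1m\sum_{i=1}^m f^i(x)\Big\},\label{prob}
\end{gather}
where the convex function $f^i$ is known only to agent $i$ and may include a nonsmooth regularizer. We measure time in \emph{rounds}. In one round, every agent evaluates at most one subgradient and sends each neighbor one message of about the size of a gradient. This paper asks how much can be gained within this budget by remembering curvature. Throughout, $D$ is the diameter of the network.

First order methods are well understood when $d$ is very large. Suppose that the costs are $L$-Lipschitz and that a solution has norm at most $R$, and put $n=LR/\varepsilon$. The method of Scaman et al.\ \cite{scaman}, which builds on \cite{lan}, reaches accuracy $\varepsilon$ in $O(Dn+n^2)$ rounds when averages are computed along a tree. For smooth, $\mu$-strongly convex costs with condition number $\kappa$ and Hessian dissimilarity $\delta$, the methods of \cite{kovalev,sdane} take $O((D\sqrt{\delta/\mu}+\sqrt\kappa)\log\frac1\varepsilon)$ rounds. In both bounds, the first term is needed in high dimension even with exact local minimization \cite{as,scaman}. The second term is the price of using gradients.

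Cutting-plane methods \cite{ny,tke,vaidya} store a matrix or a polytope and need only $\tilde O(d)$ gradients. However, each gradient of $F$ must cross the network, which takes $\tilde O(Dd)$ rounds in total. As local solvers, they cost $\tilde O(d)$ rounds in \emph{every} outer iteration. Dong et al.\ \cite{dong} keep separate cuts for each summand and bound the total number of oracle calls in a centralized setting; see \cite{halbey} for another way of reusing oracle answers across subproblems. A bound on total calls does not give the same bound on rounds, because a different agent may hold up the network at each iteration.

Consensus ADMM \cite{boyd} has an $O(1/T)$ ergodic rate \cite{heyuan} that involves no smoothness constant, but it requires an exact local minimization at every iteration. Li et al.\ \cite{source} replace the local minimization of ADMM by one BFGS step, with the aim of closing the gap to the exact method. Their analysis assumes bounded BFGS matrices and heavy damping, and its rate deteriorates polynomially with $\kappa$. Related uses of quasi-Newton models in distributed and splitting methods appear in \cite{eisen,druid,recycle}. To our knowledge, no earlier method attains the exact rate for general convex costs with an additive overhead of $\tilde O(d)$ rounds.

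\textbf{Contributions}: (i) We propose Shared-Secant ADMM (SS-ADMM). It reproduces the ergodic guarantee of $T$ exact iterations in $O(DT)+\tilde O(d)$ expected rounds, for any number of agents (Theorem 2). This follows from a general result on replacing parallel proximal steps by gradient steps (Theorem 1). (ii) For strongly convex problems we obtain a global linear rate in which $\sqrt\kappa$ is replaced by $d$ (Theorem 3). (iii) For Lipschitz costs we show that the round complexity of span methods is $\tilde\Theta(D\min\{n,d\}+\min\{n^2,d\})$ (Theorem 4). The upper bound is new in the range $\sqrt d<n<d$.

\textbf{Notation:} Superscripts index agents, the subscript $t$ indexes iterations, and $[x]_j$ is the $j$-th coordinate of $x$. We write $\avg_i a^i=\frac1m\sum_i a^i$, $s_+=\max\{s,0\}$, and $\norm{a}_H=\sqrt{a^\top Ha}$. Unmarked norms are Euclidean, and $\norm{\cdot}_{\mathbf F}$ is the Frobenius norm. The symbol $\nabla f(x)$ denotes the subgradient returned by a deterministic oracle at $x$. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors.

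\section{PRELIMINARIES}
\subsection{Problem formulation}
The agents are the vertices of a connected undirected graph of diameter $D\ge1$. We fix a breadth-first spanning tree, whose depth is at most $D$. A message consists of at most $d+2$ real numbers. As is usual in oracle complexity, arithmetic on stored data is exact and is not counted.

Fix $R>0$. For a convex function $\ell:\R^d\to\R$, let $\osc(\ell)$ be the supremum of $\norm{p-p'}$ over $p\in\partial\ell(u)$ and $p'\in\partial\ell(u')$ with $\norm{u-u'}\le R$.

{\it Assumption 1}. Each $f^i:\R^d\to\R$ is convex, $F$ has a minimizer $x_\star$ with $\norm{x_\star}\le R$, and $\avg_i\osc(f^i)\le G$ for some $G>0$.

For $L$-Lipschitz costs one can take $G=2L$. For $M_f$-smooth costs plus an $L_g$-Lipschitz regularizer one can take $G=M_fR+2L_g$. The constant $G$ enters our round bounds only through its logarithm. We write $F_\star=F(x_\star)$.

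\subsection{Introduction to secant models}
Let $\ell$ be convex. For two points $c$ and $x$, form the secant pair $s=x-c$, $y=\nabla\ell(x)-\nabla\ell(c)$. BFGS uses this pair to fit a quadratic. We use it to form a global lower bound:
\begin{gather}
\ell(u)\ge\ell(x)+\nabla\ell(c)^\top(u-x)-y^\top s+\big(y^\top(u-c)\big)_+.\label{secant}
\end{gather}
If $y^\top(u-c)\ge0$, this is the subgradient inequality at $x$. Otherwise, it follows from the subgradient inequality at $c$ and from $\ell(c)\ge\ell(x)-\nabla\ell(x)^\top s$.

We call the last term of (\ref{secant}) a \emph{hinge}. For $\sigma\ge0$, define its smoothed version
\begin{gather}
\psi(h,\sigma)=\max_{p\in[0,1]}\{ph+p(1-p)\sigma\}.\label{psi}
\end{gather}
This function is convex, positively homogeneous, and nondecreasing in $\sigma$. It satisfies
\begin{gather}
h_+\le\psi(h,\sigma)\le h_++\sigma/4,\qquad\psi(0,\sigma)=\sigma/4.\label{psib}
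\end{gather}
For $\sigma>0$, the maximizer $p$ is the projection of $\frac{h+\sigma}{2\sigma}$ onto $[0,1]$, and $\psi$ is differentiable with gradient $(p,p(1-p))$.

A \emph{model} is a function of a center $c\in\R^d$ and a matrix $H\succ0$ of the form
\begin{gather}
\Phi(c,H)=\Phi_0(c,H)+b^\top c+b_0\nonumber\\
+\sum\nolimits_{j\ge1}\psi\big(a_j^\top c-b_j,\norm{a_j}_H\big),\label{model}\\
\Phi_0(c,H)=\frac{\norm c^2+\tr H}{2R^2}-\frac12\log\det H.\nonumber
\end{gather}
The sum is finite. Terms with $a_j=0$ are absorbed into $b_0$.

\noindent\textbf{Lemma 1}. Every model has a unique minimizer $(c,H)$. Let $p_j$ be the maximizer in (\ref{psi}) for the $j$-th hinge at this point. Then $c=-R^2(b+\sum_jp_ja_j)$ and
\begin{gather}
B:=H^{-1}=\frac{I}{R^2}+\sum\nolimits_jp_j(1-p_j)\frac{a_ja_j^\top}{\norm{a_j}_H}.\label{B}
\end{gather}
In particular, $H\preceq R^2I$.\\
{\it Proof}: See Appendix A.

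Our vectors $a_j$ will be multiples of gradient differences, so $B$ is built from terms $yy^\top$, as in BFGS and Shor's $r$-algorithm \cite{shor}. Here, a term switches itself off when the center moves away from its hinge. Trace and log-determinant functionals are classical for BFGS \cite{byrd,fletcher}. Choosing a center and an ellipsoid jointly goes back to the inscribed ellipsoid method \cite{tke}.

\subsection{Alternating Direction Method of Multipliers}
Introduce local copies $x^i$ and constraints $x^i=z$, with multipliers $\lambda^i$. At iteration $t$, agent $i$ faces the subproblem
\begin{gather}
\varphi^i_t(u)=\ell^i_t(u)+\tfrac{\rho_t}{2}\norm{u-z_t}^2.\label{sub}
\end{gather}
For ADMM, $\ell_t^i(u)=f^i(u)+(\lambda_t^i)^\top u$ and $\rho_t=\rho>0$. Given local outputs $x_t^i$ with mean $\bar x_t$, the updates with relaxation $w_t\in(0,1]$ are \cite{boyd,eb}
\begin{subequations}\label{admm}
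\begin{align}
z_{t+1}&=z_t+w_t(\bar x_t-z_t),\\
\lambda^i_{t+1}&=\lambda^i_t+w_t\rho(x_t^i-\bar x_t).
\end{align}
\end{subequations}
We start from zero, so $\sum_i\lambda^i_t=0$ for all $t$. Exact ADMM takes $x^i_t=\mathrm{argmin}\,\varphi_t^i$ and $w_t=1$. Even if its subproblems were free, each iteration would spend up to $2D$ rounds on computing and distributing $\bar x_t$.

\section{ALGORITHMIC DESCRIPTION AND IMPLEMENTATION}
Fix a scale $\tau>0$ and integers $K,T\ge1$. At the start of iteration $t$, all agents hold the same model $\Phi_t$. Each agent makes a private copy and takes at most $K$ secant steps on its own subproblem. Each step receives a weight $\alpha$, and the agent stops early if its accumulated weight $\omega$ reaches $1$.

We describe one step, omitting the indices $i$ and $t$. Let $(c,H)$ minimize the private model, and let $B=H^{-1}$. The agent evaluates $\nabla\ell(c)$ and computes
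\begin{gather}
x=\underset{\norm{u-c}_B\le1/8}{\mathrm{argmin}}\big\{\nabla\ell(c)^\top u+\tfrac\rho2\norm{u-z}^2\big\}.\label{step}
\end{gather}
This is a quasi-Newton step: $x=c-(\nu B+\rho I)^{-1}\nabla\varphi(c)$ for a multiplier $\nu\ge0$. The agent then evaluates $\nabla\ell(x)$, forms the secant pair $(s,y)$, and sets
\begin{gather}
r=\nabla\ell(c)+\rho(x-z),\nonumber\\
\alpha=\min\Big\{1-\omega,\ \frac{\tau}{40(\norm r_H+\norm y_H)}\Big\},\label{alpha}
\end{gather}
where $\tau/0=\infty$. Finally, it adds the following term to its model:
\begin{gather}
\Delta(c',H')=\frac\alpha\tau\Big[r^\top(c'-x)-y^\top s\nonumber\\
+\psi\big(y^\top(c'-c),\norm y_{H'}\big)\Big].\label{Delta}
\end{gather}
By homogeneity of $\psi$, the result is again a model.

Agent $i$ ends with a model $\Phi^i_t$ and a weight $\omega_t^i\in(0,1]$. Its output $x_t^i$ is the $\alpha$-weighted average of its points (\ref{step}). The network computes
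\begin{gather}
w_t=\Big(\avg_i\frac1{\omega_t^i}\Big)^{-1},\qquad\pi_t^i=\frac{w_t}{m\,\omega_t^i},\label{draw}
\end{gather}
draws one agent from the distribution $\pi_t$, and adopts that agent's model. All other private models are discarded. We put $W_t=\sum_{k<t}w_k$ and stop after
\begin{gather*}
N=\min\{t:W_t\ge T\}
\end{gather*}
iterations. \textbf{Algorithm 1} summarizes the method.

\begin{algorithm}[t]
\caption{SS-ADMM}
Parameters $\rho,\tau,R,K,T$. Start from $\Phi_0$, $z_0=0$, $\lambda_0^i=0$.
\begin{algorithmic}[1]
\For{$t=0,1,\dots$, while $W_t<T$,}
\For{all agents $i$ in parallel}
\State $\Phi_t^i\gets\Phi_t$, $\omega_t^i\gets0$.
\For{at most $K$ steps, while $\omega_t^i<1$,}
\State $(c,H)\gets\mathrm{argmin}\,\Phi_t^i$.
\State Compute $x$, $\alpha$, $\Delta$ by (\ref{step})--(\ref{Delta}).
\State $\Phi_t^i\gets\Phi_t^i+\Delta$, $\omega_t^i\gets\omega_t^i+\alpha$.
\EndFor
\State $x_t^i\gets$ the $\alpha$-weighted average of the points $x$.
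\EndFor
\State Compute $\bar x_t$ and $w_t$, and draw $i_t\sim\pi_t$.
\State \textbf{Model update:} $\Phi_{t+1}\gets\Phi_t^{i_t}$.
\State \textbf{Consensus and dual update:} apply (\ref{admm}).
\EndFor
\State Output $\hat x^i=W_N^{-1}\sum_{t<N}w_tx_t^i$ and $\hat x=\avg_i\hat x^i$.
\end{algorithmic}
\end{algorithm}

{\it Remark 1}: The rule (\ref{draw}) has two properties. The product $\pi_t^i\omega_t^i=w_t/m$ is the same for all agents, so in expectation the model treats all subproblems equally. Moreover, if $w_t$ is small, the draw is likely to select an agent that did not finish. Such an agent has made $K$ steps of progress on the model. An iteration that does little for ADMM therefore does much for the common model.

{\it Remark 2}: Every iteration has a fixed length. The local steps take $2K$ rounds. In the next $D$ rounds, each vertex sends its parent the subtree sums of $x_t^i$ and $1/\omega^i_t$, together with one candidate index. It chooses the candidate among itself and its children's candidates, with probabilities proportional to its own $1/\omega_t^i$ and to their subtree sums. The root's candidate then has law $\pi_t$. Broadcasting $(\bar x_t,w_t,i_t)$ takes $D$ rounds. Finally, agent $i_t$ pipelines at most $K$ new hinges and one linear coefficient along the tree, in $K+2D$ rounds. Additive constants do not affect the steps and need not be sent. The total is $3K+4D$, which is $7D$ for $K=D$. Every agent can compute $\hat x$ from the broadcasts.

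\section{CONVERGENCE ANALYSIS}
We first show that adding a small term raises the minimum of a model by the value of that term at the old minimizer, up to a second order loss. The loss depends on neither $d$ nor the number of hinges.

\noindent\textbf{Lemma 2}. Let $(c,H)$ minimize a model $\Phi$, and let
\begin{gather*}
\Delta(c',H')=q^\top c'+q_0+\psi(a^\top c'-a_0,\norm a_{H'}).
\end{gather*}
If $\theta:=\norm q_H+\norm a_H\le1/6$, then
\begin{gather*}
\min(\Phi+\Delta)\ge\min\Phi+\Delta(c,H)-\tfrac52\theta^2.
\end{gather*}
{\it Proof}: See Appendix B.

We measure the inexactness of the local solutions by
\begin{gather}
e_t^i=\varphi_t^i(x_t^i)+\tfrac{\rho_t}2\norm{x_t^i-x_\star}^2-\varphi_t^i(x_\star),\label{err}
\end{gather}
and put $e_t=\avg_ie_t^i$. Exact minimization gives $e_t^i\le0$ by strong convexity. All agents are compared with the same point $x_\star$, which is why a single model on $\R^d$ can serve them all.

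\noindent\textbf{Lemma 3}. For every agent and every $\eta>0$,
\begin{gather}
\min\Phi_t^i\ge\min\Phi_t+\tfrac K{640}\mathbf 1\{\omega_t^i<1\},\label{gain}\\
(\Phi_t^i-\Phi_t)(x_\star,\eta^2I)\le\frac{\omega_t^i}{\tau}\Big(\frac\eta4\osc(\ell_t^i)-e_t^i\Big).\label{valid}
\end{gather}
{\it Proof}: See Appendix C.

The next theorem applies to any outer method that has a suitable Lyapunov function.

\noindent\textbf{Theorem 1}. Let $\norm{x_\star}\le R$. Run lines 1--12 of Algorithm 1 on subproblems (\ref{sub}) with convex $\ell_t^i:\R^d\to\R$ and $\rho_t>0$, chosen as arbitrary functions of the earlier draws. Let $P_t\ge0$ also be functions of the draws before iteration $t$. Suppose that, for all $t<N$,
\begin{gather}
\avg_i\osc(\ell_t^i)\le\bar G,\qquad P_{t+1}\le P_t+w_te_t.\label{lyap}
\end{gather}
Define
\begin{gather}
\Lambda=1+d\log\big(1+(T+1)\bar GR/\tau\big).\label{Lambda}
\end{gather}
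Then
\begin{gather*}
\E P_N\le P_0+\tau\Lambda,\\
\E N\le T+1+\frac{640}K\Big(\frac{P_0}\tau+\Lambda\Big).
\end{gather*}
{\it Proof:} Let $\eta=R/(1+(T+1)\bar GR/\tau)$, and define
\begin{gather*}
\Psi_t=\Phi_t(x_\star,\eta^2I)-\min\Phi_t\ge0.
\end{gather*}
The minimizer of $\Phi_0$ is $(0,R^2I)$, and $\eta\le R$. Hence $\Psi_0\le\frac12+d\log(R/\eta)$. Since $(T+1)\eta\bar G\le\tau$, we obtain
\begin{gather}
\tau\Psi_0+(T+1)\eta\bar G/4\le\tau\Lambda.\label{budget}
\end{gather}
Condition on the draws before an iteration $t<N$, and write $\E_t$ for the conditional expectation. Everything in iteration $t$ except the draw $i_t$ is then determined. Each agent with $\omega_t^i=1$ has $\pi_t^i=w_t/m$. The drawn agent therefore has $\omega_t^i<1$ with probability at least $1-w_t$, and (\ref{gain}) gives
\begin{gather*}
\E_t\min\Phi_{t+1}\ge\min\Phi_t+\tfrac K{640}(1-w_t).
\end{gather*}
Since $\pi_t^i\omega_t^i=w_t/m$, inequality (\ref{valid}) gives
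\begin{gather*}
\E_t(\Phi_{t+1}-\Phi_t)(x_\star,\eta^2I)\le\frac{w_t}\tau\Big(\frac{\eta\bar G}4-e_t\Big).
\end{gather*}
When we combine these two bounds with (\ref{lyap}), the error $e_t$ cancels:
\begin{gather*}
\E_t[P_{t+1}+\tau\Psi_{t+1}]+\tfrac{\tau K}{640}(1-w_t)\\
\le P_t+\tau\Psi_t+w_t\eta\bar G/4.
\end{gather*}
Fix $k$, sum over $t<N_k:=\min\{N,k\}$, and take expectations. Only finitely many sequences of draws are involved, so all expectations are finite. Using $W_{N_k}\le T+1$, $\Psi_{N_k}\ge0$, and (\ref{budget}), we find
\begin{gather*}
\E P_{N_k}+\tfrac{\tau K}{640}\,\E[N_k-W_{N_k}]\le P_0+\tau\Lambda.
\end{gather*}
Both terms on the left are nonnegative. Letting $k\to\infty$ gives the bound on $\E N$ by monotone convergence. Thus $N$ is finite almost surely, and Fatou's lemma gives the bound on $\E P_N$. \QEDB

We now specialize to ADMM. By the sum rule for subdifferentials, there are multipliers that satisfy the following.

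\noindent\textbf{KKT conditions}: $-\lambda_\star^i\in\partial f^i(x_\star)$ and $\sum_i\lambda_\star^i=0$.

\noindent Define the Lagrangian gap and the distance to the solution by
\begin{gather*}
\Gap(\{x^i\})=\avg_i\big[f^i(x^i)+(\lambda_\star^i)^\top x^i\big]-F_\star,\\
V_t=\tfrac\rho2\norm{z_t-x_\star}^2+\tfrac1{2\rho}\avg_i\norm{\lambda_t^i-\lambda_\star^i}^2.
\end{gather*}
The gap is convex, and it is nonnegative by the KKT conditions.

\noindent\textbf{Lemma 4}. For arbitrary $x_t^i$ and $w_t\in(0,1]$, the updates (\ref{admm}) satisfy
\begin{gather*}
V_{t+1}+w_t\Gap(\{x_t^i\})\le V_t+w_te_t.
\end{gather*}
{\it Proof}: See Appendix D.

\noindent\textbf{Theorem 2}. Let {\it Assumption 1} hold. For any $\rho,\tau>0$, define $\Lambda$ by (\ref{Lambda}) with $\bar G=G$, and let $\Gamma=V_0+\tau\Lambda$. The output of SS-ADMM satisfies
\begin{gather}
\E\Gap(\{\hat x^i\})\le\Gamma/T,\label{gapb}\\
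\E\big(\avg_i\norm{\hat x^i-\hat x}^2\big)^{1/2}\le\sqrt{8\Gamma/\rho}\,/\,T.\label{consb}
\end{gather}
With $K=D$, the expected number of rounds is at most
\begin{gather}
7D(T+1)+4480\,(V_0/\tau+\Lambda).\label{rounds}
\end{gather}
{\it Proof:} Adding a linear function does not change $\osc$. By \textbf{Lemma 4}, \textbf{Theorem 1} therefore applies to
\begin{gather*}
P_t=V_t+\sum\nolimits_{k<t}w_k\Gap(\{x_k^i\}),
\end{gather*}
and gives $\E P_N\le\Gamma$. Convexity of the gap and $W_N\ge T$ yield (\ref{gapb}). Summing the dual updates gives $\lambda_N^i=\rho W_N(\hat x^i-\hat x)$. Moreover,
\begin{gather*}
\big(\avg_i\norm{\lambda_N^i}^2\big)^{1/2}\le\sqrt{2\rho V_0}+\sqrt{2\rho V_N}.
\end{gather*}
Jensen's inequality now yields (\ref{consb}). The bound on $\E N$ and {\it Remark 2} yield (\ref{rounds}). \QEDB

{\it Remark 3}: For exact ADMM, \textbf{Lemma 4} gives the standard bounds, namely (\ref{gapb})--(\ref{consb}) with $\Gamma=V_0$. Choosing $\tau$ so that $\tau\Lambda=\vartheta V_0$, with $\vartheta\in(0,1]$, reproduces them within a factor $1+\vartheta$. The additive cost in (\ref{rounds}) is then $O(\Lambda/\vartheta)$. The penalty $\rho$ is unrestricted, and $m$ does not appear.

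\noindent\textbf{Corollary 1}. Let {\it Assumption 1} hold, let $f^i$ be $L^i$-Lipschitz with $\avg_i(L^i)^2\le L^2$, and let $n=LR/\varepsilon\ge2$. With suitable parameters, SS-ADMM achieves $\E F(\hat x)-F_\star\le\varepsilon$ in $O(Dn+d\log(dn))$ expected rounds.\\
{\it Proof:} Take $G=2L$, $K=D$, $\rho=L/R$, $T=\lceil10n\rceil$, and $\tau=LR/(4d\log M)$, where $M=2d(T+1)$. Since $\norm{\lambda_\star^i}\le L^i$, we have $V_0\le LR$. Also
\begin{gather*}
\Lambda=1+d\log(1+4M\log M)\le4d\log M,
\end{gather*}
so $\Gamma\le2LR$. Lipschitz continuity, $\sum_i\lambda_\star^i=0$, and the Cauchy--Schwarz inequality give
\begin{gather*}
F(\hat x)-F_\star\le\Gap(\{\hat x^i\})+2L\big(\avg_i\norm{\hat x^i-\hat x}^2\big)^{1/2}.
\end{gather*}
The expectation of the right side is at most $10LR/T\le\varepsilon$. Finally, $V_0/\tau+\Lambda\le8d\log M$ in (\ref{rounds}). \QEDB

We turn to linear convergence. Define the gradient deviations $h^i(x)=\nabla f^i(x)-\avg_j\nabla f^j(x)$.

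{\it Assumption 2}. The function $F$ is $\mu$-strongly convex, and there is $\delta\ge\mu$ such that, for all $x,x'$,
\begin{gather*}
\avg_i\norm{h^i(x)-h^i(x')}^2\le\delta^2\norm{x-x'}^2.
\end{gather*}

This is the mean-square dissimilarity condition of \cite{sdane}. Suppose, as in \cite{source}, that the smooth costs have Hessians between $m_fI$ and $M_fI$. Then it holds with $\mu=m_f$ and some $\delta\le M_f$, and $\delta$ is much smaller when the agents' Hessians are close. Adding a common regularizer, with a common subgradient oracle, leaves $h^i$ unchanged.

The accelerated variant keeps lines 1--12 and changes only the subproblems and line 13. It combines the gradient correction of \cite{dane,sdane} with momentum damping as in \cite{carmon}. Put $\beta=\sqrt{\mu/\delta}$ and $\gamma=\beta/(1+\beta)$. Start from $v_0=z_0=0$ and $A_0=1$. In (\ref{sub}), use
\begin{gather*}
Y_t(u)=(1-\gamma)v_t+\gamma u,\qquad\rho_t=A_t\delta\gamma^2,\\
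\ell_t^i(u)=A_t\big[f^i(Y_t(u))-h^i(Y_t(z_t))^\top Y_t(u)\big].
\end{gather*}
Replace line 13 by
\begin{gather}
v_t'=Y_t(\bar x_t),\qquad z_t'=(1-\gamma)\bar x_t+\gamma v_t,\nonumber\\
A_{t+1}=(1+\beta w_t)A_t,\label{acc}\\
(v_{t+1},z_{t+1})=\frac{(1-w_t)(v_t,z_t)+w_t(1+\beta)(v_t',z_t')}{1+\beta w_t}.\nonumber
\end{gather}
Computing $h^i(Y_t(z_t))$ takes $2D+1$ further rounds. With $K=D$, an iteration thus takes at most $10D$ rounds.

\noindent\textbf{Lemma 5}. Let {\it Assumptions 1--2} hold, and define
\begin{gather*}
U(v,z)=(1-\gamma)(F(v)-F_\star)+\tfrac{\delta\gamma^2}2\norm{z-x_\star}^2.
\end{gather*}
Then $P_t=A_tU(v_t,z_t)$ satisfies $P_{t+1}\le P_t+w_te_t$.\\
{\it Proof}: See Appendix E.

\noindent\textbf{Theorem 3}. Let {\it Assumptions 1--2} hold, and let $0<\varepsilon\le GR/2$. With $K=D$, $\tau=GR$, and suitable $T$, the accelerated variant achieves $\E F(v_N)-F_\star\le\varepsilon$. Its expected number of rounds is
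\begin{gather*}
O\Big(\Big(D\sqrt{\delta/\mu}+d\Big)\log\frac{d\,\delta\,GR}{\mu\,\varepsilon}\Big).
\end{gather*}
{\it Proof:} By convexity and the KKT conditions,
\begin{gather*}
F(0)-F_\star\le-\avg_i(\nabla f^i(0)+\lambda_\star^i)^\top x_\star\le GR.
\end{gather*}
Since $\delta\gamma^2\le\mu$ and $\frac\mu2\norm{x_\star}^2\le F(0)-F_\star$, we get $P_0\le2GR$.

For $\beta w\in[0,1]$ we have $2^{\beta w}\le1+\beta w\le\exp(\beta w)$. Hence $A_N\ge2^{\beta T}$, while $A_t\le\exp(\beta T)$ for $t<N$. By \textbf{Lemma 5}, \textbf{Theorem 1} applies with $\bar G=G\exp(\beta T)$, and
\begin{gather*}
\Lambda\le1+d\big(\beta T+\log(T+2)\big).
\end{gather*}
Because $1-\gamma\ge1/2$, it gives
\begin{gather*}
\E F(v_N)-F_\star\le2(2+\Lambda)\,GR\,2^{-\beta T}.
\end{gather*}
The expected number of rounds is at most $10D(T+1)+6400(2+\Lambda)$. Moreover,
\begin{gather*}
2+\Lambda\le d\big(2\beta T+4+\log(1/\beta)\big).
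\end{gather*}
Both claims follow by taking $T=\lceil C\beta^{-1}\log\frac{d\delta GR}{\mu\varepsilon}\rceil$ for a sufficiently large absolute constant $C$. \QEDB

\section{COMPARISON AND OPTIMALITY}
Following \cite{as,scaman}, we call an algorithm a \emph{span method} if every vector that an agent queries, sends, or outputs lies in the span of the subgradients it has computed and the vectors it has received. Scalars may be exchanged as well. SS-ADMM is a span method. Indeed, by \textbf{Lemma 1}, any subspace containing $b$ and all $a_j$ contains $c$ and is invariant under $B$, so (\ref{step}) introduces no new direction.

The following lower bound uses the known constructions of \cite{ny,as,scaman}. We include its proof to record the dependence on $d$.

\noindent\textbf{Lemma 6}. Let $d\ge2$ and $n=LR/\varepsilon\ge10$. On a path of $3k$ agents, there are $L$-Lipschitz convex costs with $\norm{x_\star}\le R$ on which every run of a span method needs $\Omega(D\min\{n,d\}+\min\{n^2,d\})$ rounds to produce an $\varepsilon$-optimal point.\\
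{\it Proof}: See Appendix F.

\noindent\textbf{Theorem 4}. Let $d,D\ge2$ and $n=LR/\varepsilon\ge30$. Consider $L$-Lipschitz convex costs with $\norm{x_\star}\le R$ on networks of diameter at most $D$. The optimal worst-case expected number of rounds in which a span method reaches expected error $\varepsilon$ is
\begin{gather*}
D\min\{n,d\}+\min\{n^2,d\},
\end{gather*}
up to a factor $O(\log(dn))$.\\
{\it Proof:} By Markov's inequality, some run has error at most $3\varepsilon$ and at most three times the expected length. \textbf{Lemma 6} then gives the lower bound.

For $n\le\sqrt d$, use \cite[Theorem 5]{scaman}. On a complete graph with communication time $t_c$, it provides a span method with running time $O(t_cn+n^2)$. The method communicates only through averages, so our tree implements it with $t_c=2D$.

For $\sqrt d<n\le d$, use \textbf{Corollary 1}.

For $n>d$, let the root run SS-ADMM on the single function $F$, with $T=K=1$, $\rho=\tau/R^2$, and $\tau=\varepsilon/(Cd\log(dn))$ for a large constant $C$. By \textbf{Theorems 1--2}, it reaches expected error $\varepsilon$ with $O(d\log(dn))$ subgradients of $F$ in expectation. Each of them costs $O(D)$ rounds. \QEDB

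In the middle range, the earlier bounds discussed in Section I give $\tilde O(\min\{Dn+n^2,Dd\})$. For example, if $D=d^{1/3}$ and $n=d^{2/3}$, they require about $d^{4/3}$ rounds, whereas SS-ADMM requires $O(d\log d)$.

These results have limitations. The method is randomized and uses a spanning tree. Its benchmark is the ergodic guarantee of consensus ADMM, and we do not claim that it follows the exact iterates or inherits every instance-specific local rate. Each secant step solves a convex program in $O(d^2)$ variables, which is more expensive than a BFGS update. The constants are not optimized, and we report no numerical experiments.

\section*{APPENDIX}
\noindent\textbf{A. Proof of Lemma 1}\\
Write $H=S^2$ with $S$ symmetric positive definite. Then $\tr H=\norm S_{\mathbf F}^2$ and $\norm{a_j}_H=\norm{Sa_j}$. Since $\psi$ is convex and nondecreasing in its second argument, the model is strictly convex in $(c,S)$. It is differentiable and has compact sublevel sets. It therefore has a unique minimizer $(c,H)$, and stationarity in the center gives the formula for $c$.

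Parametrize all pairs by
\begin{gather}
c'=c+H^{1/2}\zeta,\qquad H'=H^{1/2}E^2H^{1/2},\label{coord}
\end{gather}
with $\zeta\in\R^d$ and $E$ symmetric positive definite. Put $Q=H/R^2$, $\sigma_j=\norm{a_j}_H$, and $h_j=a_j^\top c-b_j$, and define the unit vectors $u_j=H^{1/2}a_j/\sigma_j$. Up to an affine function of $\zeta$, the model equals
\begin{gather}
\tfrac12\zeta^\top Q\zeta+\tfrac12\tr(QE^2)-\log\det E\nonumber\\
+\sum\nolimits_j\psi\big(h_j+\sigma_ju_j^\top\zeta,\ \sigma_j\norm{Eu_j}\big).\label{white}
\end{gather}
Stationarity in $E$ at $(\zeta,E)=(0,I)$ reads
\begin{gather}
Q+\sum\nolimits_j\nu_ju_ju_j^\top=I,\qquad\nu_j:=p_j(1-p_j)\sigma_j.\label{iso}
\end{gather}
Multiplying on both sides by $H^{-1/2}$ gives (\ref{B}). \QEDB

\noindent\textbf{B. Proof of Lemma 2}\\
Use the coordinates (\ref{coord}), and let $\chi=\norm{E-I}_{\mathbf F}$. The gradient of the model vanishes at $(0,I)$. Hence $\Phi(c',H')-\min\Phi$ is the sum of the first order Taylor remainders at $(0,I)$ of the terms in (\ref{white}). Fix a vector $\xi$ with $\norm\xi\le1$. We bound the remainders in turn.

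The two quadratic terms contribute at least
\begin{gather}
\tfrac12\zeta^\top Q\zeta\ge\xi^\top Q\zeta-\tfrac12\xi^\top Q\xi.\label{r1}
\end{gather}
For $\lambda>0$ we have $\lambda-1-\log\lambda\ge\frac{(\lambda-1)^2}{2\max\{1,\lambda\}}$. The eigenvalues of $E$ are at most $1+\chi$, so the determinant term contributes
\begin{gather}
\tr(E-I)-\log\det E\ge\frac{\chi^2}{2(1+\chi)}.\label{r2}
\end{gather}

Consider one hinge and omit its index. Its arguments are $h'=h+\sigma u^\top\zeta$ and $\sigma'=\sigma\norm{Eu}$. Its linearization is $ph'+p(1-p)\sigma u^\top Eu$. Since $u^\top Eu\le\norm{Eu}$, its remainder is at least
\begin{gather*}
X:=\psi(h',\sigma')-ph'-p(1-p)\sigma'\ge0.
\end{gather*}
Suppose that $0<p<1$, so that $h+(1-2p)\sigma=0$. Let $\epsilon=p(1-p)u^\top\xi$. Then $p+\epsilon\in[0,1]$, and using this value in (\ref{psi}) gives
\begin{gather*}
X\ge\epsilon\big[(h'-h)+(1-2p)(\sigma'-\sigma)\big]-\epsilon^2\sigma'.
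\end{gather*}
We have $|\sigma'-\sigma|\le\sigma\norm{(E-I)u}$, $\sigma'\le(1+\chi)\sigma$, and $p(1-p)\le\frac14$. Therefore
\begin{gather*}
X\ge\nu\Big[(u^\top\xi)(u^\top\zeta)-|u^\top\xi|\,\norm{(E-I)u}\\
-\tfrac{1+\chi}4(u^\top\xi)^2\Big].
\end{gather*}
This also holds for $p\in\{0,1\}$, where $\nu=0$. By (\ref{iso}),
\begin{gather*}
\sum\nolimits_j\nu_j(u_j^\top\xi)^2=\xi^\top(I-Q)\xi\le\norm\xi^2,\\
\sum\nolimits_j\nu_j\norm{(E-I)u_j}^2\le\chi^2.
\end{gather*}
By the Cauchy--Schwarz inequality, the hinges together contribute at least
\begin{gather}
\xi^\top(I-Q)\zeta-\norm\xi\chi-\tfrac{1+\chi}4\xi^\top(I-Q)\xi.\label{r3}
\end{gather}
Adding (\ref{r1})--(\ref{r3}) and using $0\preceq Q\preceq I$, we obtain
\begin{gather}
\Phi(c',H')-\min\Phi\ge\xi^\top\zeta-\tfrac12\norm\xi^2\nonumber\\
-\big(\norm\xi+\tfrac14\norm\xi^2\big)\chi+\frac{\chi^2}{2(1+\chi)}.\label{growth}
\end{gather}

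Now let $p$ be a maximizer in (\ref{psi}) for the new hinge at $(c,H)$. Using the same $p$ at $(c',H')$ gives
\begin{gather*}
\Delta(c',H')\ge\Delta(c,H)+(q+pa)^\top H^{1/2}\zeta-\tfrac14\norm a_H\chi.
\end{gather*}
Add this to (\ref{growth}) with $\xi=-H^{1/2}(q+pa)$, which has norm at most $\theta$. The terms in $\zeta$ cancel. Since $\theta+\theta^2/4+\theta/4\le\frac43\theta$, we get
\begin{gather*}
(\Phi+\Delta)(c',H')-\min\Phi-\Delta(c,H)\\
\ge-\tfrac12\theta^2-\tfrac43\theta\chi+\frac{\chi^2}{2(1+\chi)}.
\end{gather*}
If $\chi\ge1$, the last term is at least $\chi/4\ge\frac43\theta\chi$. If $\chi\le1$, it is at least $\chi^2/4\ge\frac43\theta\chi-\frac{16}9\theta^2$. The claim follows from $\frac12+\frac{16}9<\frac52$. \QEDB

\noindent\textbf{C. Proof of Lemma 3}\\
Consider one secant step, and let $\theta=\frac\alpha\tau(\norm r_H+\norm y_H)$. By (\ref{alpha}), $\theta\le\frac1{40}$. Optimality in (\ref{step}) means that $r^\top(u-x)\ge0$ whenever $\norm{u-c}_B\le\frac18$. Minimizing over these $u$ gives $r^\top(c-x)\ge\frac18\norm r_H$. Also $y^\top s\le\norm y_H\norm s_B\le\frac18\norm y_H$. By (\ref{psib}),
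\begin{gather*}
\Delta(c,H)\ge\frac\alpha\tau\Big(\frac{\norm r_H}8-\frac{\norm y_H}8+\frac{\norm y_H}4\Big)=\frac\theta8.
\end{gather*}
By \textbf{Lemma 2}, the minimum of the model increases by at least $\frac\theta8-\frac52\theta^2\ge\frac\theta{16}\ge0$. If $\omega_t^i<1$, the agent took $K$ steps, each with $\theta=\frac1{40}$. This proves (\ref{gain}).

Next, expand $\frac\rho2\norm{u-z}^2$ around $x$ and add it to (\ref{secant}). At $u=x_\star$ this gives
\begin{gather*}
r^\top(x_\star-x)-y^\top s+\big(y^\top(x_\star-c)\big)_+\\
\le\varphi(x_\star)-\varphi(x)-\tfrac\rho2\norm{x-x_\star}^2.
\end{gather*}
Since $H\preceq R^2I$, we have $\norm s\le R/8$, and so $\norm y\le\osc(\ell)$. By (\ref{psib}),
\begin{gather*}
\Delta(x_\star,\eta^2I)\le\frac\alpha\tau\Big[\frac\eta4\osc(\ell)+\varphi(x_\star)\\
-\varphi(x)-\tfrac\rho2\norm{x-x_\star}^2\Big].
\end{gather*}
Sum over the steps. Jensen's inequality for the convex function $\varphi+\frac\rho2\norm{\cdot-x_\star}^2$ gives (\ref{valid}). \QEDB

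\noindent\textbf{D. Proof of Lemma 4}\\
Omit the index $t$ on the right sides. By convexity,
\begin{gather*}
\norm{z_{t+1}-x_\star}^2\le(1-w)\norm{z-x_\star}^2+w\avg_i\norm{x^i-x_\star}^2.
\end{gather*}
Since $\sum_i(\lambda^i-\lambda_\star^i)=0$, the dual part of $V$ changes by
\begin{gather*}
w\avg_i(\lambda^i-\lambda_\star^i)^\top x^i+\tfrac{w^2\rho}2\avg_i\norm{x^i-\bar x}^2.
\end{gather*}
Using $w\le1$ and $\avg_i\norm{x^i-\bar x}^2\le\avg_i\norm{x^i-z}^2$, we obtain
\begin{gather*}
V_{t+1}-V_t\le w\avg_i\Big[(\lambda^i-\lambda_\star^i)^\top x^i+\tfrac\rho2\norm{x^i-z}^2\\
+\tfrac\rho2\norm{x^i-x_\star}^2-\tfrac\rho2\norm{z-x_\star}^2\Big].
\end{gather*}
By (\ref{err}) and $\sum_i\lambda^i=0$, the average on the right equals $e_t-\Gap(\{x^i\})$. \QEDB

\noindent\textbf{E. Proof of Lemma 5}\\
Omit the index $t$. Put $u^i=Y(x^i)$ and $u^0=Y(z)$, so that $\avg_iu^i=v'$. We begin with an estimate from the analysis of \cite{sdane}. Apply the subgradient inequality at $v'$, and use $\sum_ih^i=0$ and {\it Assumption 2}:
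\begin{align*}
&\avg_i\big[f^i(u^i)-h^i(u^0)^\top u^i\big]\\
&\ge F(v')+\avg_i\big(h^i(v')-h^i(u^0)\big)^\top(u^i-v')\\
&\ge F(v')-\tfrac\delta2\big(\norm{v'-u^0}^2+\avg_i\norm{u^i-v'}^2\big)\\
&=F(v')-\tfrac\delta2\avg_i\norm{u^i-u^0}^2.
\end{align*}
Since $u^i-u^0=\gamma(x^i-z)$, this says that $\avg_i\varphi^i(x^i)\ge AF(v')$. Strong convexity of $F$ gives
\begin{gather*}
\tfrac1A\avg_i\varphi^i(x_\star)=F(Y(x_\star))+\tfrac{\delta\gamma^2}2\norm{z-x_\star}^2\\
\le F_\star+U(v,z)-\tfrac{\mu\gamma(1-\gamma)}2\norm{v-x_\star}^2.
\end{gather*}
We have $\mu\gamma(1-\gamma)=\delta\gamma^2\beta$ and $\avg_i\norm{x^i-x_\star}^2\ge\norm{\bar x-x_\star}^2$. Hence
\begin{gather*}
\frac eA+U(v,z)\ge F(v')-F_\star\\
+\tfrac{\delta\gamma^2}2\big(\norm{\bar x-x_\star}^2+\beta\norm{v-x_\star}^2\big)
\ge(1+\beta)U(v',z').
\end{gather*}
The last step uses $z'=(\bar x+\beta v)/(1+\beta)$ and $(1+\beta)(1-\gamma)=1$. Finally, (\ref{acc}) and convexity of $U$ give
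\begin{gather*}
P_{t+1}\le A\big[(1-w)U(v,z)+w(1+\beta)U(v',z')\big]\\
\le P_t+we.
\end{gather*}
\QEDB

\noindent\textbf{F. Proof of Lemma 6}\\
It suffices to give one instance for each of the two terms.

Let $J=\min\{d,\lfloor n^2/2\rfloor\}$, and give every agent the cost
\begin{gather*}
L\max\{-[x]_1,\dots,-[x]_J,-R/\sqrt J\}.
\end{gather*}
The oracle returns the gradient of the first maximal piece. A query supported on the first $j<J$ coordinates returns a vector supported on the first $j+1$. Before round $J$, all available points therefore have $[x]_J=0$. Their error is at least $LR/\sqrt J>\varepsilon$.

Next, let $J=\min\{d,\lfloor n/5\rfloor\}\ge2$, and define the constant $[x]_0=R/\sqrt J$. Consider the terms
\begin{gather*}
\tfrac L{\sqrt{2J}}\,\big|[x]_j-[x]_{j-1}\big|,\qquad j=1,\dots,J.
\end{gather*}
The first $k$ agents hold the sum of the odd terms, the last $k$ hold the sum of the even terms, and the others hold zero. Each cost is $L$-Lipschitz. The oracle uses the subgradient $0$ for $|\cdot|$ at the origin. From a query supported on the first $j-1$ coordinates, only the group holding term $j$ can produce coordinate $j$, and no group can produce a later one. The two groups are more than $k$ edges apart, so coordinate $J$ appears only after $k(J-1)$ rounds. Until then, the triangle inequality shows that the error is at least $LR/(3\sqrt2J)>\varepsilon$. Here $k\ge D/3$.

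In both instances, a minimizer of norm $R$ has its first $J$ coordinates equal to $R/\sqrt J$ and the rest equal to zero. \QEDB

\end{document}
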